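# Rank-Stratified i-SIR: the Best Way to Couple Proposals

Claude

*Autonomous unpublished manuscript*

**Abstract**

The resampling step of Ex²MCMC is valid for any joint law of its $N$ proposals with the prescribed marginal $\Lambda$. We ask which joint law is best. For every target, we construct a coupling that is optimal up to an absolute constant, simultaneously for all test functions and all rejuvenation kernels. It draws the proposals independently from one of five strata, defined by the rank of the current importance weight. We express its relaxation time, up to absolute constants, by a one-dimensional formula, and we characterize the targets for which some coupling has a spectral gap. For product targets in dimension $d$ we also find the sharp constant. The optimal relaxation time is asymptotic to $\operatorname{Var}_\Pi(\log w)/v_N$, where $w$ is the importance weight and $v_N\sim\frac14\log^2N$ is the largest variance of the surprisal of a distribution on $N$ points. In particular, $e^{\Theta(\sqrt d)}$ coupled proposals are necessary and sufficient for a bounded relaxation time, whereas independent proposals must be exponentially many in $d$.

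## 1 Introduction

Consider the task of sampling from a distribution $\Pi$ with the help of a proposal distribution $\Lambda$ and the importance weight $w=\mathrm d\Pi/\mathrm d\Lambda$. Iterated sampling importance resampling (i-SIR; Andrieu et al., 2010, 2018) adds $N-1$ independent draws from $\Lambda$ to the current state, and selects one point of this pool with probability proportional to its weight. Its convergence rate is governed by $N/\|w\|_\infty$, which is usually exponentially small in the dimension.

To address this, Lagutin et al. (2021) allow the pool in their Ex²MCMC algorithm to be dependent. They show that $\Pi$ is preserved whenever every particle has marginal law $\Lambda$, and they build a Gaussian family of such couplings that performs well in experiments. The coupling is thus a free, infinite-dimensional parameter of the algorithm. This raises a question that does not seem to have been studied: given $\Pi$, $\Lambda$ and $N$, what is the best coupling, and how fast is it? The answer separates the part of a mismatch between $\Pi$ and $\Lambda$ that dependence can repair from the part that requires a better $\Lambda$.

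**Contributions.** We obtain the following results.

- We construct a coupling whose Dirichlet form dominates that of every other coupling up to an absolute constant (Theorem 3). No assumption is made on the target. The comparison also covers every reversible selection rule applied to $\Lambda$-preserving proposals.
- We compute the optimal relaxation time up to absolute constants. It is finite if and only if a certain law on the half-line satisfies a Poincaré inequality (Theorem 5). This can happen even when the weights have infinite variance.
- We show that every coupling has relaxation time at least $\operatorname{Var}_\Pi(\log w)/v_N$ (Theorem 6). For product targets this bound is asymptotically attained, including the constant, whenever $\log N=o(\sqrt d)$ (Theorem 7).

Our couplings are ideal in the same sense as the ideal slice sampler: they use the law of $w$, and draws from $\Lambda$ conditioned on the weight. We count iterations and make no claim about the cost of those draws.

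## 2 Rank-stratified i-SIR

### 2.1 From independent to dependent proposals

Let $\Pi$ and $\Lambda$ be probability measures on a standard Borel space $\mathbb X$, with $\Pi(\mathrm dx)=w(x)\Lambda(\mathrm dx)$ and $0<w<\infty$. We exclude the case where $\Pi$ is a point mass. Fix $N\ge2$ and put
$$\tau=\log N,\qquad \ell=\log w .$$
The norm and inner product are those of $L^2(\Pi)$.

A *coupling* is a probability measure $\Gamma$ on $\mathbb X^N$ whose $N$ marginals equal $\Lambda$. Its kernel $\mathsf C_\Gamma$ (Lagutin et al., 2021, Section 2.3) puts the current state at a uniformly chosen position and draws the other particles from their conditional law under $\Gamma$. It then selects $x^i$ with probability $\omega_i=w(x^i)/\sum_jw(x^j)$. Ordinary i-SIR corresponds to $\Gamma=\Lambda^{\otimes N}$. The Ex²MCMC kernel is $\mathsf C_\Gamma\mathsf R$, where $\mathsf R$ is a $\Pi$-invariant rejuvenation kernel.

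For a $\Pi$-reversible kernel $\mathsf P$, let $\mathcal E_{\mathsf P}(f)=\langle f,(I-\mathsf P)f\rangle$, and abbreviate $\mathcal E_{\mathsf C_\Gamma}$ to $\mathcal E_\Gamma$. Define
$$\mathcal P_N=\{\mathsf P:\ \mathsf P\text{ is a }\Pi\text{-reversible Markov kernel and }\Lambda\mathsf P\le N\Lambda\}.$$
This class contains every $\Pi$-reversible kernel that stays put or moves to one of $N-1$ candidates, each generated by a $\Lambda$-invariant kernel. The dependence between the candidates and the selection rule may be arbitrary.

**Lemma 1.** *For every coupling $\Gamma$, the kernel $\mathsf C_\Gamma$ belongs to $\mathcal P_N$, is a positive semidefinite operator, and satisfies*
$$\mathcal E_\Gamma(f)=\frac1N\int\min_{a\in\mathbb R}\sum_{i=1}^Nw(x^i)\{f(x^i)-a\}^2\,\Gamma(\mathrm dx^{1:N}).\tag{1}$$

**Definition 2 (Optimal relaxation time).** With the supremum taken over nonconstant $f\in L^2(\Pi)$, set
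$$\operatorname{rel}(\Gamma)=\sup_f\frac{\operatorname{Var}_\Pi(f)}{\mathcal E_\Gamma(f)}\in[1,\infty],\qquad \operatorname{rel}_N=\inf_\Gamma\operatorname{rel}(\Gamma).$$

By positivity, the norm of $\mathsf C_\Gamma$ on centered functions is exactly $1-1/\operatorname{rel}(\Gamma)$.

### 2.2 From weights to ranks

Define the *rank* of a point $x$ by
$$T=-\log\big\{\Lambda(w>w(x))+U\,\Lambda(w=w(x))\big\},\tag{2}$$
where $U$ is an independent uniform variable on $(0,1)$ that breaks ties. Under $\Lambda$, the rank is standard exponential. Moreover $w=W(T)$ almost surely, where the nondecreasing function $W(t)$ is the $(1-e^{-t})$-quantile of $w$ under $\Lambda$. Under $\Pi$, the rank therefore has law
$$\mu(\mathrm dt)=W(t)e^{-t}\,\mathrm dt,\qquad t>0 .$$

Cut the half-line into *blocks* $B_b=(b\tau,(b+1)\tau]$, $b\ge0$. For each $b\ge1$ there is a unique $t_b\in((b-1)\tau,b\tau)$ such that
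$$c_b:=\mu\big((t_b,b\tau]\big)=\mu\big((b\tau,t_b+\tau]\big).\tag{3}$$
We call $J_b=(t_b,t_b+\tau]$ a *bridge*. It has the length of a block and carries the same target mass on both sides of the boundary $b\tau$.

Interlace the left endpoints by setting $s_{2b}=b\tau$ and $s_{2b-1}=t_b$ for $b\ge1$, and $s_k=0$ for $k\le0$. The *strata* are $S_k=(s_k,s_{k+5}]$, $k\ge-4$. Every $t>0$ lies in exactly five strata, so
$$\Gamma^\star=\frac15\sum_{k\ge-4}\Lambda(T\in S_k)\;\Lambda(\,\cdot\mid T\in S_k)^{\otimes N}\tag{4}$$
is a coupling. Algorithm 1 describes its kernel.

> **Algorithm 1: One iteration of rank-stratified i-SIR**
>
> **Input:** current state $x$. **Output:** next state.
>
> 1. Set $X^1=x$ and compute its rank $T$ by (2), with a fresh $U$.
> 2. Choose uniformly one of the five indices $k$ with $T\in S_k$.
> 3. Draw $X^2,\dots,X^N$ independently from $\Lambda(\,\cdot\mid T\in S_k)$.
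> 4. Return $X^i$ with probability proportional to $w(X^i)$.

Our main result says that this one coupling is nearly optimal for every function at once.

**Theorem 3.** *Let $K=13500$. For all $\Pi$, $\Lambda$ and $N\ge2$, all $\mathsf P\in\mathcal P_N$ and all $f\in L^2(\Pi)$,*
$$\mathcal E_{\mathsf P}(f)\le K\,\mathcal E_{\Gamma^\star}(f).$$
*In particular, $\mathcal E_\Gamma\le K\mathcal E_{\Gamma^\star}$ for every coupling $\Gamma$.*

The proof is in Appendix A.2; we have not optimized the constants. It has two steps. (i) A pool of $N$ independent points from a stratum mixes the target on a rank interval of length $\log N$, however irregular the weights are. (ii) A kernel in $\mathcal P_N$ carries a flow of only $O(c_b)$ across the boundary $b\tau$, and longer jumps are exponentially rare. The balance condition (3) makes the two steps match.

The optimality carries over to ergodic averages and to the full Ex²MCMC kernel. Let $\operatorname{var}(f,\Gamma)\in[0,\infty]$ be the asymptotic variance of $f$ along the stationary chain $\mathsf C_\Gamma$, and let $\|\cdot\|_0$ be the operator norm on centered functions.

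**Corollary 4.** *For every coupling $\Gamma$, every $f\in L^2(\Pi)$ and every $\Pi$-invariant Markov kernel $\mathsf R$,*
$$\operatorname{var}(f,\Gamma^\star)\le2K\operatorname{var}(f,\Gamma),\qquad 1-\|\mathsf C_{\Gamma^\star}\mathsf R\|_0^2\ge\frac{1-\|\mathsf C_\Gamma\mathsf R\|_0^2}{2K}.$$

Thus the coupling need not be tuned to the local moves. Also, antithetic pools and more elaborate reversible selection rules can enlarge the Dirichlet form of Algorithm 1 by at most a constant factor.

### 2.3 The optimal relaxation time

Let $B_{b_*}$ be the block that contains the median of $\mu$, and set
$$H_N=\max\Bigg\{\sup_{j>b_*}\ \mu\big((j\tau,\infty)\big)\sum_{b=b_*+1}^{j}\frac1{c_b},\ \ \max_{1\le j\le b_*}\ \mu\big((0,j\tau]\big)\sum_{b=j}^{b_*}\frac1{c_b}\Bigg\},$$
where an empty maximum is zero. For an absolutely continuous law $\nu$ on $\mathbb R$, the Poincaré constant $C_P(\nu)\in(0,\infty]$ is the least $C$ such that $\operatorname{Var}_\nu(g)\le C\int g'^2\,\mathrm d\nu$ for all locally Lipschitz $g\in L^2(\nu)$.

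**Theorem 5.** *For all $\Pi$, $\Lambda$ and $N\ge2$,*

*(i)* $\quad H_N/450\le\operatorname{rel}_N\le\operatorname{rel}(\Gamma^\star)\le750\,H_N$;

*(ii)* $\quad\dfrac{C_P(\mu)}{4N}\le\operatorname{rel}_N\le\operatorname{rel}(\Gamma^\star)\le1830\Big(1+\dfrac{C_P(\mu)}{\log^2N}\Big)$.

*Hence some coupling has a spectral gap if and only if $C_P(\mu)<\infty$, a condition that does not depend on $N$.*

By (ii), until the relaxation time is of order one, an optimally coupled pool of size $N$ improves on an optimally coupled pair by a factor of order at least $\log^2N$ and at most $N$. Section 4 shows that both extremes occur.

A simpler statistic often decides the matter. Define
$$v_N=\max_{0<r<1/2}r(1-r)\log^2\frac{(N-1)(1-r)}{r}.\tag{5}$$
Reeb and Wolf (2015, Theorems 2 and 8, Remark 9) show that, for every probability vector $\omega$ on $N$ points,
$$\sum_i\omega_i\log^2\omega_i-\Big(\sum_i\omega_i\log\omega_i\Big)^2\le v_N,\tag{6}$$
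and that $v_N\le\log^2N$ and $0<v_N-\frac14\log^2(N-1)<1$. Numerically, $v_2\approx0.44$, $v_{10}\approx2.06$ and $v_{1000}\approx12.9$.

**Theorem 6.** *For all $\Pi$, $\Lambda$ and $N\ge2$,*
$$\operatorname{rel}_N\ge\operatorname{Var}_\Pi(\ell)/v_N,$$
*where the variance is $+\infty$ if $\ell\notin L^2(\Pi)$. If the law $\nu_\ell$ of $\ell$ under $\Pi$ has a density, then also*
$$\operatorname{rel}(\Gamma^\star)\le183K\big(1+C_P(\nu_\ell)/\log^2N\big).$$

### 2.4 Related Work

Resampling from a dependent pool goes back at least to Tjelmeland (2004). The formulation through arbitrary couplings of $\Lambda$ is taken from Lagutin et al. (2021). Gaussian couplings also underlie multiproposal preconditioned Crank–Nicolson methods, for which Carigi et al. (2026) prove spectral gaps, uniform in $N$ when the log-weight is bounded and Lipschitz. Kim and Rao (2026) give conditions under which a Metropolis chain with bounded weights inherits a gap from its $\Lambda$-reversible proposal. These works analyze a given proposal mechanism, whereas we optimize over all mechanisms with a given marginal. In this respect our question is a relative of the fastest mixing problem of Boyd et al. (2004).

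The closest lower bounds are the following. Caracciolo et al. (1994) proved that $\mathcal E_{\mathsf P}(\ell)\le4/e^2$ for Metropolis chains with a $\Lambda$-reversible proposal, and the idea of using $\ell$ as a test function is theirs. Pozza and Zanella (2024) proved that $N-1$ candidates gain at most a factor $N-1$ over one. Together, these results give $\operatorname{rel}_N\ge e^2\operatorname{Var}_\Pi(\ell)/\{4(N-1)\}$. Theorem 6 replaces this linear dependence on $N$ by $v_N$, which Theorem 7 shows to be exact. Pozza and Zanella also obtain a polylogarithmic limit on the gain, for Gaussian random-walk proposals and strongly log-concave targets. Theorem 6 needs no such structure.

For one proposal, an upper envelope is known: Metropolis chains are hybrid slice samplers and can be compared with the ideal slice sampler (Rudolf and Ullrich, 2018; Power et al., 2024), whose gap depends only on the masses of the level sets (Natarovskii et al., 2021). Theorem 3 gives an envelope for every $N$ and attains it within the class. The rank is the negative log prior mass of nested sampling (Skilling, 2006). Moves within energy bands appear in the equi-energy sampler (Kou et al., 2006), and the use of overlapping pieces to bound a spectral gap is in the spirit of Madras and Randall (2002).

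## 3 Two-level couplings in high dimension

Let $\Pi=\Pi_1^{\otimes d}$ and $\Lambda=\Lambda_1^{\otimes d}$, with $w_1=\mathrm d\Pi_1/\mathrm d\Lambda_1>0$.

**A1.** The law $\nu$ of $\log w_1$ under $\Pi_1$ has a density, some convolution power of this density is bounded, and $\kappa=C_P(\nu)<\infty$.

A Poincaré inequality implies exponential tails (Gromov and Milman, 1983), so all moments of $\nu$ are finite. Let $\sigma^2>0$ be its variance. The Efron–Stein inequality gives $C_P(\nu_\ell)\le\kappa d$. Theorem 6 then yields, for all $d$ and $N$,
$$\max\Big\{1,\frac{\sigma^2d}{\log^2N}\Big\}\le\operatorname{rel}_N\le183K\Big(1+\frac{\kappa d}{\log^2N}\Big).\tag{7}$$
So the optimal relaxation time stays bounded as $d\to\infty$ if and only if $N\ge e^{c\sqrt d}$ for some $c>0$. Below this threshold we can identify it exactly.

**Theorem 7.** *Assume A1. Let $N=N_d\ge2$ be any sequence with $\log N=o(\sqrt d)$. Then, as $d\to\infty$,*
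$$\operatorname{rel}_N=(1+o(1))\,\frac{\sigma^2d}{v_N}.$$
*If in addition $N\to\infty$, then $\operatorname{rel}_N\sim4\sigma^2d/\log^2N$.*

The proof is in Appendix B. Let $r_N$ be the maximizer in (5) and $h_N=\log\{(N-1)(1-r_N)/r_N\}$. The optimal pools reproduce the case of equality in (6): $N-1$ particles share one weight, and the remaining particle is $e^{h_N}$ times heavier. Alone, such pools would confine $\ell$ to a lattice. We therefore mix in a small proportion of $\Gamma^\star$, which forces every slowly relaxing function to be close to a polynomial in $\ell$.

## 4 Examples

For comparison, if $w$ is not constant, then independent proposals satisfy
$$\operatorname{rel}(\Lambda^{\otimes N})\ge\|w\|_\infty/(N-1).\tag{8}$$
Indeed, from any point of $A=\{w>L\}$ the chain leaves $A$ with probability at most $(N-1)\Pi(A^c)/L$. Now take $f=\mathbf 1_A$ and let $L\uparrow\|w\|_\infty$.

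**An overdispersed Gaussian proposal.** Lagutin et al. (2021) motivate dependence by the example $\Pi=\mathcal N(0,I_d)$, $\Lambda=\mathcal N(0,2I_d)$. Here the strata are spherical shells, $\log w_1(x)=\frac12\log2-x^2/4$, and $\sigma^2=1/8$. The $\chi^2_1$ law has hazard rate at least $1/2$, so it is a Lipschitz image of an exponential law and satisfies a Poincaré inequality. Its second convolution power has a bounded density, so A1 holds. Therefore, for $\log N=o(\sqrt d)$,
$$\operatorname{rel}(\Lambda^{\otimes N})\ge\frac{2^{d/2}}{N-1},\qquad\operatorname{rel}_N\sim\frac d{8v_N}.$$
The lower bound $\operatorname{rel}_N\ge d/(8v_N)$ is not asymptotic. For $d=300$ and $N=10$, every coupling has relaxation time above $18$.

**A proposal with tails that are too light.** Let $\Lambda$ and $\Pi$ be exponential with rates $1$ and $\beta\le1/2$. The weights have infinite variance, and independent i-SIR has no spectral gap by (8). Here $T=x$, $C_P(\mu)=4/\beta^2$ and $\operatorname{Var}_\Pi(\ell)\ge1/(4\beta^2)$. By Theorems 5 and 6, $\operatorname{rel}_N$ is within absolute constants of $1+(\beta\log N)^{-2}$.

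**A missed mode.** Suppose that $\Pi(A)=1/2$, $\Lambda(A)=\epsilon<1/2$, and $w$ is constant on $A$ and on $A^c$. Since $w\le1$ on $A^c$, every coupling satisfies $\mathcal E_\Gamma(\mathbf 1_A)\le\Lambda\mathsf C_\Gamma(A)\le N\epsilon$. Hence $\operatorname{rel}_N\ge\max\{1,1/(4N\epsilon)\}$. On the other hand, the minorization
$$\mathsf C_{\Lambda^{\otimes N}}(x,\cdot)\ge\frac{N-1}{2\|w\|_\infty+N-2}\,\Pi$$
(Andrieu et al., 2018; Lagutin et al., 2021, Appendix B.2) gives $\operatorname{rel}(\Lambda^{\otimes N})\le1+2/(N\epsilon)$. In this example dependence gains only a constant factor.

## 5 Conclusions

Up to an absolute constant, there is a single best way to couple the proposals of Ex²MCMC, and its relaxation time is determined by the law of the importance weight. For product targets, optimal dependence replaces the largest weight by the variance of the log-weight as the measure of difficulty, and $N$ proposals divide this variance by $v_N$. Our results concern $L^2$ convergence of ideal kernels. The best mixing time from a cold start, and how closely inexpensive couplings can approach $\Gamma^\star$, remain to be determined.

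---

# Supplementary Material

## A Proofs of the results of Section 2

**Notation and ties.** Whenever ranks are used, we append the variable $U$ of (2) to the state, so that $T$ becomes a function of the state. A kernel $\mathsf P\in\mathcal P_N$ is extended by drawing a fresh $U$ at each step. The extension is still reversible and still satisfies $\Lambda\mathsf P\le N\Lambda$. If $\bar F$ denotes the average of $F(x,U)$ over $U$, then
$$\mathcal E_{\mathsf P}(F)=\|F-\bar F\|^2+\mathcal E_{\mathsf P}(\bar F),\qquad\operatorname{Var}_\Pi(F)=\|F-\bar F\|^2+\operatorname{Var}_\Pi(\bar F).$$
So the extension does not change the Dirichlet form of a function of $x$. Since $\operatorname{rel}(\Gamma)\ge1$, it does not change $\operatorname{rel}(\Gamma)$ either.

### A.1 Proof of Lemma 1

Put $\bar w=N^{-1}\sum_iw(x^i)$, so that $w(x^j)/N=\bar w\,\omega_j$. Each marginal of $\Gamma$ is $\Lambda$, so for measurable $F\ge0$,
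$$\int F(x,y)\,\Pi(\mathrm dx)\mathsf C_\Gamma(x,\mathrm dy)=\int\bar w\sum_{i,j}\omega_j\omega_iF(x^j,x^i)\,\mathrm d\Gamma .$$
The right side is unchanged if the two arguments of $F$ are exchanged, which gives reversibility. It also gives $\langle f,\mathsf C_\Gamma f\rangle=\int\bar w\{\sum_i\omega_if(x^i)\}^2\mathrm d\Gamma\ge0$ and
$$\mathcal E_\Gamma(f)=\frac12\int\bar w\sum_{i,j}\omega_i\omega_j\{f(x^i)-f(x^j)\}^2\,\mathrm d\Gamma,\tag{9}$$
which is (1). Finally, if the current state has law $\Lambda$, then the pool has law $\Gamma$. The next state is one of its $N$ members, so $\Lambda\mathsf C_\Gamma\le N\Lambda$. ∎

### A.2 Proof of Theorem 3

We compare both Dirichlet forms with a third form $\mathcal D$. We define it for a general real variable $\zeta$ whose law under $\Pi$ has a density, because we shall use both $\zeta=T$ and $\zeta=\ell$.

For $b\in\mathbb Z$ let $B_b=(b\tau,(b+1)\tau]$. By continuity, choose $t_b\in[(b-1)\tau,b\tau]$ with
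$$c_b:=\Pi(t_b<\zeta\le b\tau)=\Pi(b\tau<\zeta\le t_b+\tau),$$
and set $J_b=(t_b,t_b+\tau]$. Since $J_b\subset B_{b-1}\cup B_b$, bridges whose indices have the same parity are disjoint. For an interval $I$, put
$$D_f(I)=\min_a\int_{\{\zeta\in I\}}(f-a)^2\,\mathrm d\Pi,\qquad\mathcal D^\zeta(f)=\sum_bD_f(B_b)+\sum_bD_f(J_b).$$
For $\zeta=T$, the blocks and bridges of positive mass are those of Section 2.2.

Let $a_b$ be the $\Pi$-mean of $f$ on $\{\zeta\in B_b\}$, with $a_b=0$ if this set is null. Define
$$g_0=\sum_ba_b\mathbf 1_{B_b},\qquad f_0=g_0(\zeta),\qquad\delta_b=a_b-a_{b-1},\qquad\Delta=\sum_bc_b\delta_b^2 .$$

**Lemma 8.** *Let $f\in L^2(\Pi)$ and $\mathcal D=\mathcal D^\zeta(f)$. Then*

*(i) $\|f-f_0\|^2\le\mathcal D$, $\ \mathcal D^\zeta(f_0)=\Delta/2$, and $\Delta\le6\mathcal D$;*

*(ii) there is a locally Lipschitz $g$ with $\|f-g(\zeta)\|\le6\sqrt{\mathcal D}$ and $\tau\|g'(\zeta)\|\le5\sqrt{\mathcal D}$;*

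*(iii) $\operatorname{Var}_\Pi(f)\le61(1+C/\tau^2)\,\mathcal D$ if the law of $\zeta$ has Poincaré constant $C<\infty$.*

*Proof.* (i) We have $\|f-f_0\|^2=\sum_bD_f(B_b)$. On the two halves of $J_b$, each of mass $c_b$, the function $f_0$ equals $a_{b-1}$ and $a_b$. Hence $D_{f_0}(J_b)=c_b\delta_b^2/2$. The map $f\mapsto\{\sum_bD_f(J_b)\}^{1/2}$ is a seminorm, bounded by $\sqrt2\|f\|$ because each point lies in at most two bridges. Therefore
$$\sqrt{\Delta/2}\le\Big\{\sum_bD_f(J_b)\Big\}^{1/2}+\sqrt2\,\Big\{\sum_bD_f(B_b)\Big\}^{1/2}\le\sqrt{3\mathcal D}.$$

(ii) Spread each jump of $g_0$ linearly over its bridge:
$$g(t)=g_0(t)+\sum_b\delta_b\Big\{\frac{t-t_b}\tau-\mathbf 1(t>b\tau)\Big\}\mathbf 1_{J_b}(t).$$
This function is continuous and piecewise linear. Both $|g-g_0|$ and $\tau|g'|$ are at most $\sum_b|\delta_b|\mathbf 1_{J_b}$ almost everywhere. At most two terms of this sum are nonzero, and $J_b$ has mass $2c_b$. So the sum, evaluated at $\zeta$, has squared norm at most $4\Delta\le24\mathcal D$. Both bounds follow.

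(iii) By (ii), $\operatorname{Var}_\Pi(f)^{1/2}\le(6+5\sqrt C/\tau)\sqrt{\mathcal D}$. Now apply the Cauchy–Schwarz inequality. ∎

**Lemma 9.** *For every $f\in L^2(\Pi)$, $\ \mathcal D^T(f)\le30\,\mathcal E_{\Gamma^\star}(f)$.*

*Proof.* The intervals $I_k=(s_k,s_k+\tau]$, $k\ge0$, enumerate the blocks and bridges. Fix $k\ge0$. Checking even and odd $k$ separately gives $s_{k+5}\ge s_k+2\tau$. Let $\Lambda_k=\Lambda(\,\cdot\mid T\in S_k)$. Since $T$ is exponential under $\Lambda$,
$$\Lambda_k(T>s_k+\tau)\ge\frac{N^{-1}-N^{-2}}{1-N^{-2}}=\frac1{N+1}.$$
Put $L=W(s_k+\tau)$, $\tilde w=\min(w,L)$ and $m=\Lambda_k(\tilde w)$. Then $\tilde w=w$ on $\{T\in I_k\}$ and $\tilde w=L$ on $\{T>s_k+\tau\}$. In particular $L\le(N+1)m$.

Let $X^1,\dots,X^N$ be independent with law $\Lambda_k$, and use the subscript $i$ for evaluation at $X^i$. Decreasing the weights decreases the minimum in (1), so
$$Q_k:=\frac1N\,\mathbb E\min_a\sum_iw_i(f_i-a)^2\ \ge\ \frac1N\,\mathbb E\,\frac{\sum_{i<j}\tilde w_i\tilde w_j(f_i-f_j)^2}{\sum_i\tilde w_i}.$$
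Given two of the particles, the denominator has conditional mean at most $2L+(N-2)m\le3Nm$. Jensen's inequality gives
$$Q_k\ge\frac{N-1}2\cdot\frac{\mathbb E[\tilde w_1\tilde w_2(f_1-f_2)^2]}{3Nm}=\frac{N-1}{3N}\min_a\Lambda_k\big(\tilde w(f-a)^2\big)\ge\frac{D_f(I_k)}{6\,\Lambda(T\in S_k)}.$$
By (1) and (4), $\mathcal E_{\Gamma^\star}(f)\ge\frac15\sum_{k\ge0}\Lambda(T\in S_k)Q_k$, which proves the claim. ∎

**Lemma 10.** *For every $\mathsf P\in\mathcal P_N$ and $f\in L^2(\Pi)$, $\ \mathcal E_{\mathsf P}(f)\le450\,\mathcal D^T(f)$.*

*Proof.* Let $T,T'$ be the ranks of two consecutive states of the stationary chain $\mathsf P$. For $s>0$ we have $\Pi\le W(s)\Lambda$ on $\{T\le s\}$. Since $\Lambda\mathsf P\le N\Lambda$, it follows that
$$\mathbb P(T\le s,\ T'\in A)\le NW(s)\int_Ae^{-t}\,\mathrm dt$$
for Borel sets $A\subset(0,\infty)$. Hence, for $s'\ge s$,
$$\mathbb E\big[e^{(T'-s')/2};\ T\le s,\ T'>s'\big]\le2NW(s)e^{-s'}.\tag{10}$$

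By reversibility, $\mathcal E_{\mathsf P}(f_0)=\mathbb E[\{g_0(T')-g_0(T)\}^2;\,T<T']$. A jump across $b\tau$ starts in the bridge $J_b$, ends in it, or passes over it. Put $u_b=T'-t_b-\tau$ and $F_b=\{T\le t_b,\ u_b>0\}$. On $\{T<T'\}$ we then have $|g_0(T')-g_0(T)|\le\Sigma_1+\Sigma_2+\Sigma_3$, where
$$\Sigma_1=\sum_{b\ge1}|\delta_b|\mathbf 1(t_b<T\le b\tau),\qquad\Sigma_2=\sum_{b\ge1}|\delta_b|\mathbf 1(b\tau<T'\le t_b+\tau),\qquad\Sigma_3=\sum_{b\ge1}|\delta_b|\mathbf 1_{F_b}.$$
Within each of the first two sums the events are disjoint, and they have probabilities $c_b$ by (3). Thus $\mathbb E\Sigma_1^2=\mathbb E\Sigma_2^2=\Delta$.

For the third sum, suppose that $T'\in B_j$. Then $F_b$ can occur only for $b\le j$, and $u_b>(j-b-1)\tau$. Consequently
$$\sum_be^{-u_b/2}\mathbf 1_{F_b}\le1+\sum_{n\ge0}N^{-n/2}\le\frac92 .$$
Since $W$ is nondecreasing, $2c_b=\mu(J_b)\ge(1-1/N)W(t_b)e^{-t_b}$. So (10) with $s=t_b$ and $s'=t_b+\tau$ gives
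$$\mathbb E[e^{u_b/2};F_b]\le2W(t_b)e^{-t_b}\le8c_b .$$
By the Cauchy–Schwarz inequality, $\mathbb E\Sigma_3^2\le\frac92\sum_b\delta_b^2\,\mathbb E[e^{u_b/2};F_b]\le36\Delta$.

Minkowski's inequality now gives $\mathcal E_{\mathsf P}(f_0)^{1/2}\le8\sqrt\Delta$. Also $\mathcal E_{\mathsf P}(f-f_0)\le2\|f-f_0\|^2$. With Lemma 8(i),
$$\mathcal E_{\mathsf P}(f)\le(\sqrt2+8\sqrt6)^2\,\mathcal D^T(f)\le450\,\mathcal D^T(f).\qquad∎$$

Theorem 3 follows from Lemmas 9 and 10, with $K=450\cdot30$. ∎

### A.3 Proof of Corollary 4

For centered $f$, the spectral theorem gives
$$\operatorname{var}(f,\Gamma)+\|f\|^2=2\sup_{g\in L^2(\Pi)}\{2\langle f,g\rangle-\mathcal E_\Gamma(g)\}.$$
By Theorem 3 and a rescaling of $g$, this quantity for $\Gamma^\star$ is at most $K$ times its value for $\Gamma$. Positivity of $\mathsf C_\Gamma$ gives $\|f\|^2\le\operatorname{var}(f,\Gamma)$, and the first claim follows.

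For the second claim, let $f$ be centered with $\|f\|=1$, and put $g=\mathsf Rf$. Then
$$1-\|\mathsf C_\Gamma\mathsf Rf\|^2=(1-\|g\|^2)+\langle g,(I-\mathsf C_\Gamma^2)g\rangle .$$
The first term is nonnegative and does not depend on $\Gamma$. For the second, we have the operator inequalities
$$I-\mathsf C_\Gamma^2\le2(I-\mathsf C_\Gamma)\le2K(I-\mathsf C_{\Gamma^\star})\le2K(I-\mathsf C_{\Gamma^\star}^2).$$
Taking the infimum over $f$ completes the proof. ∎

### A.4 Proof of Theorem 5

(i) We use the discrete Hardy inequality (Miclo, 1999): for $p_n\ge0$, $\gamma_n>0$ and real $x_n$,
$$\sum_{n\ge1}p_n\Big(\sum_{i=1}^nx_i\Big)^2\le4\sup_{n\ge1}\Big\{\sum_{i\ge n}p_i\cdot\sum_{i=1}^n\gamma_i^{-1}\Big\}\sum_{n\ge1}\gamma_nx_n^2 .$$
Applied on each side of $b_*$, it gives
$$\operatorname{Var}_\Pi(f_0)\le\sum_b\mu(B_b)(a_b-a_{b_*})^2\le4H_N\Delta .$$
The choice $j=b_*+1$ shows that $H_N\ge1$. By Lemmas 8 and 9,
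$$\operatorname{Var}_\Pi(f)=\|f-f_0\|^2+\operatorname{Var}_\Pi(f_0)\le(1+24H_N)\mathcal D^T(f)\le750H_N\,\mathcal E_{\Gamma^\star}(f).$$

For the lower bound, fix $j>b_*$. Let $f=f_0$ be the step function with $a_{b_*}=0$, $\delta_b=1/c_b$ for $b_*<b\le j$, and $\delta_b=0$ otherwise. Then $\Delta=\sum_{b=b_*+1}^j1/c_b$, and $f=\Delta$ on $\{T>j\tau\}$. Since $f$ vanishes with probability at least $1/2$,
$$\operatorname{Var}_\Pi(f)\ge\tfrac12\|f\|^2\ge\tfrac12\,\mu\big((j\tau,\infty)\big)\Delta^2 .$$
Lemmas 8(i) and 10 give $\mathcal E_\Gamma(f)\le225\Delta$ for every coupling. Hence $\operatorname{rel}(\Gamma)\ge\mu((j\tau,\infty))\Delta/450$. For $1\le j\le b_*$, argue in the same way with $a_{b_*}=0$ and $\delta_b=1/c_b$ for $j\le b\le b_*$.

(ii) The upper bound follows from Lemmas 8(iii) and 9. For the lower bound, let $g\in L^2(\mu)$ be locally Lipschitz. For $t<t'$, the Cauchy–Schwarz inequality gives
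$$\{g(t')-g(t)\}^2\le2\int_t^{t'}g'(s)^2e^{(t'-s)/2}\,\mathrm ds .$$
Using reversibility and (10) with $s'=s$, we get $\mathcal E_\Gamma(g(T))\le4N\int g'^2\,\mathrm d\mu$ for every coupling. Therefore $C_P(\mu)\le4N\operatorname{rel}(\Gamma)$. ∎

### A.5 Proof of Theorem 6

Let $\ell_n=\max\{-n,\min(\ell,n)\}$. Within a pool, $|\ell_n(x^i)-\ell_n(x^j)|\le|\log\omega_i-\log\omega_j|$. By (9) and (6),
$$\mathcal E_\Gamma(\ell_n)\le v_N\int\bar w\,\mathrm d\Gamma=v_N .$$
Monotone convergence in $\frac12\iint\{\ell_n(x)-\ell_n(y)\}^2\,\Pi(\mathrm dx)\Pi(\mathrm dy)$ shows that $\operatorname{Var}_\Pi(\ell_n)\uparrow\operatorname{Var}_\Pi(\ell)$. This proves the lower bound.

For the upper bound, take $\zeta=\ell$ in Appendix A.2. The blocks, the even bridges and the odd bridges form three families of disjoint intervals of length $\tau$. Discard the intervals of zero mass and fix one family. Let $\mathsf P$ resample from $\Pi(\,\cdot\mid\ell\in I)$ when $\ell(x)$ lies in a member $I$ of the family, and stay at $x$ otherwise.

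This kernel is reversible, and $\mathcal E_{\mathsf P}(f)=\sum_ID_f(I)$. On $\{\ell\in I\}$, the density of $\Lambda\mathsf P$ with respect to $\Lambda$ is $w\,\Lambda(\ell\in I)/\Pi(\ell\in I)\le e^\tau=N$. Outside these sets it is $1$. Hence $\mathsf P\in\mathcal P_N$. Applying Theorem 3 to each of the three families gives
$$\mathcal D^\ell(f)\le3K\,\mathcal E_{\Gamma^\star}(f).\tag{11}$$
Lemma 8(iii) completes the proof. ∎

## B Proof of Theorem 7

**Notation.** Under $\Pi$, the variables $Y_i=\log w_1(x_i)-\Pi_1(\log w_1)$ are independent, centered and identically distributed, and $\ell$ differs from $\sum_iY_i$ by a constant. Put $Z=\sum_iY_i/(\sigma\sqrt d)$. Let $p_d$ be the density of $Z$, let $\varphi$ be the standard normal density, and let $\|\cdot\|_\varphi$ be the norm of $L^2(\varphi(z)\,\mathrm dz)$. Gnedenko's local limit theorem (Petrov, 1975, Chapter VII) states that finite variance and a convolution power with bounded density imply
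$$\sup_z|p_d(z)-\varphi(z)|\to0 .$$
Let $e_j$ be the $j$-th elementary symmetric polynomial in the variables $Y_i/(\sigma\sqrt d)$, and let $\mathcal H_m=\operatorname{span}\{e_0,\dots,e_m\}$. Finally, $\mathrm{He}_j$ is the monic Hermite polynomial, with $\|\mathrm{He}_j\|_\varphi^2=j!$.

### B.1 Slowly varying functions are close to polynomials

The first lemma rests on an observation used by Johnson (2002): under a Poincaré inequality, a function with nearly constant derivative is nearly affine.

**Lemma 11.** *Assume A1. If $g$ is locally Lipschitz and $g(\ell),g'(\ell)\in L^2(\Pi)$, then for $1\le m\le d$,*
$$\operatorname{dist}\big(g(\ell),\mathcal H_m\big)^2\le\kappa\,(m+d/m)\,\|g'(\ell)\|^2 .$$

*Proof.* First let $g$ be bounded and Lipschitz. View $G=g(\ell)$ and $G'=g'(\ell)$ as functions of $Y_1,\dots,Y_d$. Let $E_i$ integrate out $Y_i$. Let $L_i$ be the orthogonal projection, in the variable $Y_i$, onto the span of $1$ and $Y_i$. These projections all commute, and $L_iE_i=E_i$. If $F$ is Lipschitz in $Y_i$, the Poincaré inequality applied to $F-Y_iE_i\partial_iF$ gives
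$$\|(I-L_i)F\|^2\le\kappa\,\|(I-E_i)\partial_iF\|^2.\tag{12}$$

For $A\subset\{1,\dots,d\}$, let $G_A=\prod_{j\in A}(I-E_j)\prod_{j\notin A}E_j\,G$ be the Hoeffding component of $G$, and define $G'_A$ from $G'$ in the same way. Components with different index sets are orthogonal.

For $i\in A$, apply (12) to $F=\prod_{j\in A\setminus\{i\}}(I-E_j)\prod_{j\notin A}E_j\,G$. Since $\partial_i$ commutes with $E_j$ for $j\neq i$, and $\partial_iG=G'$, we obtain
$$\|(I-L_i)G_A\|^2\le\kappa\|G'_A\|^2 .$$
Put $\hat G_A=\prod_{i\in A}L_i\,G_A$. Commuting projections satisfy $I-\prod_{i\in A}L_i\le\sum_{i\in A}(I-L_i)$, so
$$\|G_A-\hat G_A\|^2\le\kappa|A|\,\|G'_A\|^2 .$$
The function $\hat G_A$ is a multiple of $\prod_{i\in A}Y_i$. By symmetry, the multiplier depends only on $|A|$. Hence $\sum_{|A|\le m}\hat G_A\in\mathcal H_m$, and orthogonality gives
$$\operatorname{dist}(G,\mathcal H_m)^2\le\kappa m\|G'\|^2+\sum_{|A|>m}\|G_A\|^2 .$$
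The last sum is at most $\kappa(d/m)\|G'\|^2$, because
$$\sum_A|A|\,\|G_A\|^2=\sum_i\|(I-E_i)G\|^2\le\kappa d\,\|G'\|^2 .$$

For general $g$, apply this to $g_n(t)=g(\max\{-n,\min(t,n)\})$. We have $|g_n'|\le|g'|$ and
$$\operatorname{Var}_\Pi\big((g-g_n)(\ell)\big)\le\kappa d\,\|g'(\ell)\mathbf 1(|\ell|>n)\|^2\to0 .$$
Since $\mathcal H_m$ contains the constants, the bound passes to the limit. ∎

The $e_j$ are orthogonal, with $\|e_j\|^2=\binom dj d^{-j}\to1/j!$. We also need the classical fact (cf. Rubin and Vitale, 1980) that, for fixed $j$,
$$\|e_j-\mathrm{He}_j(Z)/j!\|\to0.\tag{13}$$
Here is the argument. By Newton's identities, $e_j$ is a fixed polynomial in the power sums $\sum_i\{Y_i/(\sigma\sqrt d)\}^k$, $k\le j$. All moments of $Y_1$ are finite. So, in every $L^p$ with $p<\infty$, the first power sum $Z$ is bounded, the second tends to $1$, and the others tend to $0$. At $(z,1,0,\dots,0)$ the polynomial equals the coefficient of $t^j$ in $e^{tz-t^2/2}$, which is $\mathrm{He}_j(z)/j!$.

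### B.2 The two-level coupling

For a smooth function $\psi$, write $\mathsf A\psi(z)=z\psi(z)-\psi'(z)$, so that $\varphi\,\mathsf A\psi=-(\psi\varphi)'$.

**Lemma 12.** *Under the assumptions of Theorem 7, there are couplings $\Gamma^\circ_d$ with the following property. Suppose that, along a subsequence, $\|f_d\|\le1$ and $\mathcal E_{\Gamma_d^\circ}(f_d)\le\lambda v_N/(\sigma^2d)$ for a constant $\lambda$. Then, along this subsequence, every smooth compactly supported $\psi$ satisfies*
$$\limsup_d|\langle f_d,\mathsf A\psi(Z)\rangle|\le\sqrt\lambda\,\|\psi\|_\varphi .$$

*Proof.* Write $r=r_N$, $h=h_N$ and $\theta=h/(\sigma\sqrt d)$, so that $v_N=r(1-r)h^2$. The first-order condition in (5) is $(1-2r)h=2$. It gives $h^2=4(v_N+1)$, and hence $\theta\to0$. Define
$$\rho=\big(\varphi-\sup|p_d-\varphi|-\theta\big)_+ .$$
Then $\rho\to\varphi$ uniformly. Since $|\varphi'|\le1$, both $\rho(z)$ and $\rho(z-\theta)$ are at most $p_d(z)$.

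*Construction.* Let $\Pi_z$ be the conditional law under $\Pi$ given $Z=z$, and let $w_z$ be the value of $w$ on $\{Z=z\}$. Then $w_{z+\theta}=e^hw_z$ and $\Lambda=\int w_z^{-1}\Pi_z\,p_d(z)\,\mathrm dz$.

Let $M_z$ be the law of a pool with one draw from $\Pi_{z+\theta}$, placed at a uniform position, and independent draws from $\Pi_z$ at the other positions. Its mean weight is $\bar w_z=w_z(e^h+N-1)/N$. By the definition of $h$, the heavy particle has normalized weight $1-r$ and the others have total normalized weight $r$. Therefore each marginal of the measure $\Gamma'=\int\bar w_z^{-1}M_z\,\rho(z)\,\mathrm dz$ equals
$$\Lambda'=\int\frac{r\rho(z)+(1-r)\rho(z-\theta)}{w_z}\,\Pi_z\,\mathrm dz\ \le\ \Lambda .$$
Add to $\Gamma'$ the image of $\Lambda-\Lambda'$ under $x\mapsto(x,\dots,x)$. The result is a coupling, which we call $\Gamma^\circ_d$.

*Dirichlet form.* Let $\bar f_d(z)=\Pi_z(f_d)$. The weighted variance of $f_d$ in a pool is at least $r(1-r)$ times the squared difference between its value at the heavy particle and its average over the others. By (1) and Jensen's inequality,
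$$\mathcal E_{\Gamma^\circ_d}(f_d)\ge r(1-r)\int\{\bar f_d(z+\theta)-\bar f_d(z)\}^2\rho(z)\,\mathrm dz .$$
Since $r(1-r)\theta^2=v_N/(\sigma^2d)$, the hypothesis yields
$$\int\Big\{\frac{\bar f_d(z+\theta)-\bar f_d(z)}\theta\Big\}^2\rho(z)\,\mathrm dz\le\lambda.\tag{14}$$

*Summation by parts.* We have $\int\bar f_d^2\,p_d\,\mathrm dz\le1$. So on every compact interval, $\bar f_d$ is eventually bounded in $L^2(\mathrm dz)$. Put $u=\psi\varphi$. Both $p_d\,\mathsf A\psi$ and $\{u(\cdot-\theta)-u\}/\theta$ converge uniformly to $-u'$, with supports in a fixed compact set. Hence
$$\langle f_d,\mathsf A\psi(Z)\rangle=\int\bar f_d(z)\frac{u(z-\theta)-u(z)}\theta\,\mathrm dz+o(1)=\int\frac{\bar f_d(z+\theta)-\bar f_d(z)}\theta\,u(z)\,\mathrm dz+o(1).$$
For large $d$, $\rho$ is positive on the support of $u$, and the integral of $u^2/\rho$ over this support tends to $\|\psi\|_\varphi^2$. The Cauchy–Schwarz inequality and (14) finish the proof. ∎

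### B.3 Completion of the proof

Theorem 6 gives $\operatorname{rel}_N\ge\sigma^2d/v_N$. For the converse, fix $\varepsilon\in(0,1)$ and consider the coupling $\Gamma_d=(1-\varepsilon)\Gamma^\circ_d+\varepsilon\Gamma^\star$. Since $\varepsilon$ is arbitrary, it suffices to prove that
$$\limsup_d\ \operatorname{rel}(\Gamma_d)\,\frac{v_N}{\sigma^2d}\le\frac1{1-\varepsilon}.$$

Suppose that this fails. Then there are $\lambda<1$ and, along a subsequence, centered functions $f_d$ with $\|f_d\|=1$ and $\mathcal E_{\Gamma_d}(f_d)\le(1-\varepsilon)\lambda v_N/(\sigma^2d)$. By (1), the Dirichlet form is linear in the coupling, so
$$\mathcal E_{\Gamma^\circ_d}(f_d)\le\frac{\lambda v_N}{\sigma^2d},\qquad\mathcal E_{\Gamma^\star}(f_d)\le\frac{v_N}{\varepsilon\sigma^2d}\le\frac{\tau^2}{\varepsilon\sigma^2d}.\tag{15}$$

Combine the second bound with (11) and Lemma 8(ii). Since $\tau^2=o(d)$, we obtain locally Lipschitz functions $g_d$ with
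$$\|f_d-g_d(\ell)\|\to0,\qquad d\,\|g_d'(\ell)\|^2\le M:=\frac{75K}{\varepsilon\sigma^2}.$$
Fix an integer $m$ with $\kappa M/m<1-\lambda$. By Lemma 11,
$$\limsup_d\operatorname{dist}(f_d,\mathcal H_m)^2\le\kappa M/m<1-\lambda .$$

The projection of $f_d$ onto $\mathcal H_m$ has the form $\sum_{j=1}^m\beta_{j,d}\,e_j$, because $f_d$ is centered. Its coefficients are bounded, so along a further subsequence $\beta_{j,d}\to\beta_j$. Put $q=\sum_{j=1}^m\beta_j\mathrm{He}_j/j!$. The squared norm of the projection tends to $\sum_j\beta_j^2/j!$, which must therefore exceed $\lambda$. With (13), we get
$$\langle f_d,q(Z)\rangle\to\sum_{j=1}^m\frac{\beta_j^2}{j!}=\|q\|_\varphi^2>\lambda.\tag{16}$$

Since $\mathsf A\,\mathrm{He}_{j-1}=\mathrm{He}_j$, we have $q=\mathsf A\psi$ for $\psi=\sum_{j=1}^m\beta_j\mathrm{He}_{j-1}/j!$, and
$$\|\psi\|_\varphi^2=\sum_{j=1}^m\frac{\beta_j^2}{j\cdot j!}\le\|q\|_\varphi^2 .$$
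Let $\chi$ be smooth and compactly supported, with values in $[0,1]$ and equal to $1$ near $0$. Set $\psi_n(z)=\psi(z)\chi(z/n)$. The central limit theorem and the uniform moment bounds on $Z$ give $\|(q-\mathsf A\psi_n)(Z)\|\to\|q-\mathsf A\psi_n\|_\varphi$ as $d\to\infty$. By (16), the first bound in (15), and Lemma 12,
$$\|q\|_\varphi^2\le\sqrt\lambda\,\|\psi_n\|_\varphi+\|q-\mathsf A\psi_n\|_\varphi .$$
As $n\to\infty$, the last term vanishes by dominated convergence. We obtain $\|q\|_\varphi^2\le\sqrt\lambda\,\|q\|_\varphi$, that is, $\|q\|_\varphi^2\le\lambda$. This contradicts (16) and proves Theorem 7. ∎
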